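# Trading Rounds for Bits in Federated Hypergradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated sample reweighting is driven by a hypergradient, which involves the inverse of a Hessian that is split among the clients. Li, Pei and Huang proposed two estimators for it: one sends a sketch of the Hessian in a single round, and the other sends vectors over many rounds. We determine the cost of the round budgets in between. Let $d$ be the model dimension, $l\le d$ the number of hypergradient coordinates wanted, and $k$ the degree needed to approximate $1/z$ to the target accuracy on the spectral interval. For fixed conditioning, accuracy and number of clients, and for every $R\le k/2$, the best $R$-round protocol uses
$$\Theta\big(d^2\,(l/d)^{1/\lfloor k/(2R)\rfloor}\big)$$
bits. In particular, one coordinate can be estimated with $O(d)$ bits exactly when $R>k/4$, and with $o(d)$ bits exactly when $R>k/2$. The lower bound holds for arbitrary randomized protocols with as few as two clients, and it loses no logarithmic factor. Its main ingredient is a round elimination argument for products of random matrices.

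## 1 Introduction

A federated server cannot inspect its clients' labels. Li, Pei and Huang [12] therefore give each training sample a weight and tune the weights against a clean validation set. This is a bilevel problem. The expensive part of its hypergradient is $BH^{-1}u$, where $H$ and $B$ are averages of matrices held by the clients and $u$ is the validation gradient.

They offer two estimators. The non-iterative one takes one round and transmits matrices. The iterative one transmits compressed vectors and pays one round for each Hessian-vector product. They suggest choosing between the two according to how expensive a round is. This leaves a natural question:

> How many bits does a hypergradient cost when only $R$ rounds are available?

Replacing $H^{-1}$ by a polynomial of degree $k$ leaves a product of $k$ Hessians to evaluate. The obvious compromise is to iterate while rounds remain and then sketch the rest. That removes only $O(R)$ of the $k$ factors. We do better by starting random probes at several places inside the product. In $R$ rounds a probe advances $R$ factors in each direction, so it accounts for $2R$ factors.

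The harder task is to show that nothing beats this. A general message need not consist of Hessian-vector products. It can mix information about many factors, chosen in response to earlier messages. Our contributions are as follows.

1. We give an $R$-round estimator that uses $O(d^2(l/d)^{1/t})$ bits, where $t=\lfloor k/(2R)\rfloor\ge1$.
2. We bound how much two parties can learn in $R$ rounds about an interleaved product of random matrices. The proof keeps each party's remaining inputs in an expanding set and tracks the round in which each factor is learned.
3. We deduce a matching lower bound for every $R\le k/2$ and every $l\le d$. It applies to sample reweighting for ridge regression, and to finding a stationary point of a quadratic bilevel problem.

**Notations.** $\|\cdot\|$ is the Euclidean norm of a vector or tensor and the spectral norm of a matrix. $\|\cdot\|_F$ is the Frobenius norm, and $[n]=\{1,\dots,n\}$. Logarithms have base 2. The letter $C$ and asymptotic notation hide constants that depend only on the parameters $\mu,L,\epsilon,M$ introduced below, and never on $d$ or $l$.

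## 2 Related Works

**Federated Bilevel Optimization.** The guarantees in [12] rest on structural assumptions. The iterative estimator needs heavy hitters in its gradients. The non-iterative one uses sketches whose size is proportional to $r_s\kappa^2$, where $r_s$ bounds the stable rank of $H$ and $\kappa=L/\mu$. Since $d\mu^2\le\|H\|_F^2\le r_sL^2$, this quantity is at least $d$. We make neither assumption. FedNest [16] evaluates a Neumann series with one round per term.

**Distributed Linear Algebra.** Arjevani and Shamir [2] prove round lower bounds for a structured class of algorithms, and a quadratic bit lower bound for one round. The bit complexity of returning a whole solution vector is studied in [17, 8].

Our algorithm combines known ideas. Li, Nguyen and Woodruff [13] insert independent sketches between the factors of a matrix power. Braverman et al. [6] use several passes to estimate Schatten norms in sublinear space. Evaluating a bilinear form from both ends is classical [10]. In our lower bound, the passage from approximation degree to a tridiagonal hard instance follows Montanaro and Shao [14], who study query complexity.

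**Communication Lower Bounds.** Tradeoffs for products of permutations arise in cycle counting [3, 4]. As far as we know, those methods do not give exact multi-round exponents.

The closest technique is that of Girish, Sinha, Tal and Wu [9]. They add clean-up messages that control conditional variances, and so bound the first two Fourier levels of a protocol. Wang [18] decomposes conditional Gaussian measures to settle the vector-in-subspace problem. Bounds of this kind do not depend on the number of rounds. They cannot exceed $O(d)$ for our problem, which is its cost with $k+1$ rounds. We borrow the clean-up idea from [9] and the greedy partitioning scheme from [11], and use a different invariant that controls tensors of every order.

## 3 Preliminaries

**Bilevel Optimization.** There are $M\ge2$ clients with objectives $g_i(x,y)$, and $G=\frac1M\sum_i g_i$. The goal is to minimize $h(x)=F(x,y_x)$ over $x\in\mathbb R^l$, where $y_x=\arg\min_{y\in\mathbb R^d}G(x,y)$. Implicit differentiation gives
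$$\nabla h(x)=\nabla_xF-BH^{-1}u,\qquad H=\frac1M\sum_iH_i,\qquad B=\frac1M\sum_iB_i .$$
Here $H_i=\nabla^2_{yy}g_i$, $B_i=\nabla^2_{xy}g_i\in\mathbb R^{l\times d}$ and $u=\nabla_yF$ are evaluated at $(x,y_x)$, a point known to everyone. Client $i$ holds $(H_i,B_i)$. The server holds $u$ and $\nabla_xF$.

**Protocols.** In a round, the server writes to each client and each client replies. Messages are arbitrary measurable functions of what the sender knows, and shared randomness is free. After round $R$ the server outputs a vector $\hat w$, which must satisfy
$$\mathbb E\|\hat w-BH^{-1}u\|^2\le\epsilon^2$$
on every admissible instance. We write $\mathrm{Comm}(R)$ for the least worst-case total number of bits.

**Polynomial Approximation.** For $0<\mu<L$, let $E_j$ be the error of the best uniform approximation of $1/z$ on $[\mu,L]$ by polynomials of degree at most $j$. Chebyshev's formula [1] is
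$$E_j=\frac{L-\mu}{2\mu L}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^j .$$
For large $\kappa$, accuracy $\epsilon$ therefore needs degree about $\frac12\sqrt\kappa\,\ln\frac1{2\mu\epsilon}$.

**Dithered Quantization.** To send a real number $z$ with step $\Delta$, draw a fresh shared $\zeta$ uniformly from $[-\frac12,\frac12]$. The sender transmits the integer $q$ nearest to $z/\Delta+\zeta$, and the receiver decodes $\Delta(q-\zeta)$. Whatever $z$ is, the error is uniform on $[-\Delta/2,\Delta/2]$ and $\mathbb E|q|=|z|/\Delta$. Matrices are sent entrywise, with $\Delta=d^{-1/2}$ unless stated otherwise.

## 4 Hypergradient Estimation with a Round Budget

Fix a polynomial $\sum_{j\le k}p_jz^j$ that attains $E_k<\epsilon$. It suffices to estimate $BH^ju$ for each $j\le k$.

### 4.1 Propagating a block of vectors

The basic operation multiplies a commonly known block by $H$ once per round.

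> **Algorithm 1** (Propagate).
> **Input:** a matrix $V_0$ with $d$ rows, known to all clients.
>
> For $s=1,2,\dots$:
> 1. Client $i$ sends the quantization of $H_iV_{s-1}$.
> 2. Let $V_s$ be the average of the decoded matrices. The server relays the messages at the start of the next round.

Then $V_s$ is an unbiased estimate of $H^sV_0$.

### 4.2 Joining the blocks

Let $P$ be uniform in $\{\pm d^{-1/2}\}^{d\times r}$. Then $\frac dr(H^bP)(H^{b'}P)^T$ has mean $H^{b+b'}$. So one probe block, propagated for $R$ rounds, can stand in for as many as $2R$ Hessian factors.

> **Algorithm 2** ($R$-round estimator).
> Put $t=\lfloor k/(2R)\rfloor$. If $t\ge1$, put $r=\lceil d(l/d)^{1/t}\rceil$. Run steps 1–3 in parallel.
> 1. The server broadcasts a quantization $V^u_0$ of $u$. Propagate it to obtain $V^u_0,\dots,V^u_R$.
> 2. In round 1 the clients send quantizations of $B_i^T$, with average $V^B_0$. Propagate it to obtain $V^B_0,\dots,V^B_{R-1}$.
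> 3. Draw independent shared probe blocks $P_1,\dots,P_t$. Propagate each $P_\nu$ twice, with independent dithers, to obtain $V^\nu_s$ and $\tilde V^\nu_s$ for $0\le s\le R$.
> 4. For each $0\le j\le k$, write $j=a+\sum_\nu(b_\nu+b'_\nu)+a'$ with $0\le a\le R-1$ and $0\le b_\nu,b_\nu',a'\le R$. The server computes
> $$\hat w_j=(V^B_a)^T\left[\prod_{\nu=1}^t\frac dr\,V^\nu_{b_\nu}\big(\tilde V^\nu_{b'_\nu}\big)^T\right]V^u_{a'} .$$
>
> **Output:** $\sum_jp_j\hat w_j$, averaged over a constant number of independent parallel runs.

The decomposition in step 4 exists because $(R-1)+2Rt+R\ge k$.

## 5 Communication Analysis

We state the assumptions, analyze Algorithm 2, and then show that it is optimal.

### 5.1 Assumptions

**Assumption 1.** We have $1\le l\le d$, $\mu I\preceq H\preceq LI$, $\|B\|\le1$ and $\|u\|\le1$. Each client satisfies $H_i\succeq0$ and $\|B_i\|\le M$.

**Assumption 2.** $E_k<\epsilon<E_{k-1}$ for some integer $k\ge1$.

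As in [12], conditioning is imposed on the global objective. Assumption 2 defines $k$. It excludes only the values $\epsilon=E_j$ and the range $\epsilon>E_0$, where the Hessian can be ignored.

### 5.2 Cost of the R-round estimator

**Theorem 1.** *Under Assumptions 1 and 2, with $t=\lfloor k/(2R)\rfloor$:*

*a) If $R\le k/2$, then $\mathrm{Comm}(R)=O(d^2(l/d)^{1/t})$.*

*b) If $R>k/2$, then $\mathrm{Comm}(R)=O(dl)$. If also $l=O(1)$, then $\mathrm{Comm}(R)=O(d^{1-a})$ for a constant $a>0$.*

*Remark 1.* Each probe block multiplies the variance by about $d/r$. The noise is spread over all $d$ directions, and $B$ reads only $l$ of them. The total variance is therefore $O((l/d)(d/r)^t)$, which explains the choice of $r$. Appendix A gives the proof.

### 5.3 What R rounds reveal about a matrix product

Let $n,m\ge2$ and $l\le m$. Take independent uniform sign matrices
$$X_1\in\{\pm1\}^{m\times1},\qquad X_2,\dots,X_{n-1}\in\{\pm1\}^{m\times m},\qquad X_n\in\{\pm1\}^{l\times m},$$
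and put $T=X_n\cdots X_1$. Client 1 holds the odd-numbered factors and client 2 holds the even-numbered ones.

**Theorem 2.** *Consider a deterministic protocol with $R$ rounds. In each round the two clients simultaneously broadcast at most $c$ bits each, where $\log m\le c\le m^2$. Let $\Pi$ be the transcript and $t=\lfloor(n-1)/(2R)\rfloor$. Then*
$$\mathbb E\big\|\mathbb E[T\mid\Pi]\big\|^2\le C_{n,R}\left[\Big(\frac c{m^2}\Big)^t+\frac1{m^2}\right]\mathbb E\|T\|^2 .$$
*If $l=m$ and $R<n$, the exponent $t$ can be replaced by $\max(t,1)$.*

*Proof sketch.* After each round we refine the transcript so that each client's remaining inputs form an expanding set. We then expand the conditional mean of $T$ according to the round in which each factor is learned. An interior factor learned no later than its neighbors cannot be aimed at what is known about them, and such factors yield losses of $c/m^2$. Every factor is within $R-1$ steps of a local minimum of the learning time, and a count gives $t$ losses. Appendix B gives the proof.

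### 5.4 Optimality of the estimator

**Theorem 3.** *Under Assumptions 1 and 2, for all sufficiently large $d$ and every $1\le R\le k/2$,*
$$\mathrm{Comm}(R)=\Theta\Big(d^2\,(l/d)^{1/\lfloor k/(2R)\rfloor}\Big).$$
*Moreover, $\mathrm{Comm}(R)=\Omega(l^2)$ for every $R\le k$. Both lower bounds hold even if the server's messages are free, only two clients have private data, and every $H_i\succeq\mu I$.*

*Proof sketch.* A block tridiagonal Hessian turns $BH^{-1}u$ into $E_{k-1}$ times part of a product of $k+1$ orthogonal matrices. Random rotations make the mean output depend only on the correct answer. A random shift then forces the output to correlate with an embedded copy of $T$. The transcript must therefore explain a fraction $\Omega(l/d)$ of the variance of $T$, and Theorem 2 applies. Appendix C gives the proof.

Comparing Theorems 1 and 3 gives the exact number of rounds for each bit budget.

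**Corollary 4.** *Under Assumptions 1 and 2, as $d\to\infty$:*

*a) If $l=o(d)$ and $t\ge1$ is a fixed integer, $O(d^2(l/d)^{1/t})$ bits suffice if and only if $R>k/(2t+2)$.*

*b) If $l=O(1)$, then $O(d)$ bits suffice if and only if $R>k/4$, and $o(d)$ bits suffice if and only if $R>k/2$.*

*Remark 2.* The hard instances occur in sample reweighting. Take ridge regression with coefficient $\mu$, and realize $H_i-\mu I$ by samples with label 0 and weight 1. Add $l$ suspect samples of weight 0, scaled so that their gradients at the origin give the rows of $B$. Then $y_x=0$. With the single validation loss $\frac12(\langle u,y\rangle+1)^2$, the hypergradient in the suspect weights is $-BH^{-1}u$.

*Remark 3.* Take $G=\frac12y^THy+x^TBy$ and $F=\frac12\|x\|^2+u^Ty$. Then $\nabla h(x)=x-BH^{-1}u$. Theorem 3 therefore also gives the total cost of finding an $\epsilon$-stationary point of such a problem in $R$ rounds.

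## 6 A Worked Example

Take $\mu=1$, $L=100$, $\epsilon=0.0045$ and $l=1$. Then $E_{24}<\epsilon<E_{23}$, so $k=24$. Applying the polynomial to $u$ and then applying $B$ takes 25 rounds. The optimal costs for smaller budgets are below.

| Rounds | 1 | 2 | 3 | 4 | 5–6 | 7–12 | 13 or more |
|---|---|---|---|---|---|---|---|
| Bits | $\Theta(d^{23/12})$ | $\Theta(d^{11/6})$ | $\Theta(d^{7/4})$ | $\Theta(d^{5/3})$ | $\Theta(d^{3/2})$ | $\Theta(d)$ | $o(d)$ |

These statements are asymptotic in $d$. The constants in our proofs grow quickly with $k$, and we make no empirical claim.

## 7 Conclusion

We have determined, up to a constant factor, the bit cost of a federated hypergradient for every round budget up to half the approximation degree. The optimal protocol uses its rounds to lengthen all of its sketches at once. For $k/2<R\le k$, our bounds $\Omega(l^2)$ and $O(dl)$ match when $l=\Theta(d)$ but not in general. We also leave open the sharp dependence on $\kappa$ and $\epsilon$ when they vary with $d$.

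## A Proof for the R-round Estimator

We prove Theorem 1. Extra rounds can be left unused, so assume $R\le\lfloor k/2\rfloor+1$.

**Products of estimates.** Call a random matrix $W$ a *$\sigma^2$-estimate* of $Y$ if $\mathbb EW=Y$ and $\operatorname{Var}(x^TWy)\le\sigma^2\|x\|^2\|y\|^2$ for all $x,y$.

Let $W$ and $W'$ be independent estimates of $Y$ and $Y'$, with parameters $\sigma^2$ and $\sigma'^2$ and inner dimension $d$. We have $\mathbb E\|W'y\|^2\le(\|Y'\|^2+d\sigma'^2)\|y\|^2$. Conditioning on $W'$ shows that $WW'$ estimates $YY'$ with parameter
$$\sigma''^2=\sigma^2\|Y'\|^2+\sigma'^2\|Y\|^2+d\sigma^2\sigma'^2 .$$
When $\|Y\|,\|Y'\|\le C$, this gives
$$1+d\sigma''^2\le C(1+d\sigma^2)(1+d\sigma'^2).\tag{1}$$

**Error.** The law of a quantization error does not depend on the past. So all these errors are independent of each other and of the probes. In Algorithm 1,
$$V_s=H^sV_0+\sum_{s'=1}^sH^{s-s'}N_{s'},$$
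where the $N_{s'}$ have independent centered entries bounded by $d^{-1/2}$. It follows that $V^u_{a'}$ and $(V^B_a)^T$ are $(C/d)$-estimates of $H^{a'}u$ and $BH^a$.

A probe factor equals $\frac dr\sum v\tilde v^T$, summed over $r$ independent pairs of columns. Each pair satisfies $\mathbb Ev\tilde v^T=H^{b+b'}/d$. The quantity $x^Tv$ is a linear form in independent centered variables bounded by $d^{-1/2}$, with coefficient norm at most $C\|x\|$. Thus $\mathbb E(x^Tv)^4\le C\|x\|^4/d^2$, and likewise for $\tilde v$. By Cauchy–Schwarz, the probe factor is a $(C/r)$-estimate of $H^{b+b'}$.

The factors of $\hat w_j$ are independent, and $l\le r\le d$ when $t\ge1$. Applying (1) and summing over the $l$ output coordinates gives
$$\mathbb E\hat w_j=BH^ju,\qquad \mathbb E\|\hat w_j-BH^ju\|^2\le C\,\frac ld\Big(\frac dr\Big)^t\le C .$$
For $t=0$ the factor $(d/r)^t$ is absent. The average of $N_0$ runs therefore has mean squared error at most $E_k^2+C/N_0$. This is strictly below $\epsilon^2$ for a large constant $N_0$.

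**Bits.** Encode an integer $q$ with $|q|+2$ bits. Every matrix $Y$ that is quantized has some number $w\in\{1,l,r\}$ of columns and satisfies $\mathbb E\|Y\|_F^2\le Cw$. Its expected code length is at most
$$2dw+\sqrt d\,\sqrt{dw}\;\mathbb E\|Y\|_F=O(dw).$$
There are $O(1)$ such matrices. Cap each code length at a large constant times $dw$. If a cap would be exceeded, the sender raises a flag and the server outputs 0.

By Markov's inequality, this event has probability at most any prescribed constant $\eta$. It adds at most $\eta/\mu^2$ to the mean squared error. The worst-case cost is thus $O(dr)$ for $t\ge1$ and $O(dl)$ for $t=0$.

**The sublinear case.** Let $t=0$ and $l=O(1)$. Put $\omega=d^{1/(4R+4)}$, and use the step $\omega^{s+1}/\sqrt d$ when producing $V_s$. The matrices quantized at that stage have Frobenius norm $O(\omega^s)$. So the transmitted integers have expected absolute sum $O(d/\omega)$. Listing their signed positions with multiplicity takes $O((d/\omega)\log d)$ bits in expectation.

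Both factors of $\hat w_j$ are $(C\omega^{2R+2}/d)$-estimates. By (1), the variance is at most $C\omega^{4R+4}/d=C$. Average and cap as before. ∎

## B Proof for Matrix Products

We prove Theorem 2. In this appendix constants depend only on $n$ and $R$. We use three standard facts.

- **Shearer's inequality** [7]. If $D$ is a uniformly random subset of the coordinates of $X$, then $\mathbb E_D\mathsf H(X_D)\ge\frac12\mathsf H(X)$, where $\mathsf H$ is Shannon entropy.
- **Cheeger's inequality** [15]. Let $(X,X')$ be one step of a stationary reversible finite Markov chain. Suppose $\Pr[X\in W,X'\notin W]\ge\phi\Pr[X\in W]$ whenever $\Pr[X\in W]\le\frac12$. Then the second eigenvalue is at most $1-\phi^2/2$.
- **Hypercontractivity** [5]. A polynomial $P$ of degree $s$ in uniform signs satisfies $\|P\|_q\le(q-1)^{s/2}\|P\|_2$ for $q\ge2$.

### B.1 Mixing sets

Let $X$ be uniform on $\Omega\subseteq\{\pm1\}^N$. Let $Z$ be independent and uniform on the whole cube, and put $Y=X+Z$. Call $\Omega$ *mixing* if every function $f$ satisfies
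$$\operatorname{Var}\mathbb E[f(Y)\mid X]\le(1-\lambda)\operatorname{Var}f(Y),\qquad\lambda=1/7200 .$$
The *density* of $\Omega$ is $|\Omega|/2^N$.

**Lemma 5.** *A nonempty set of density $\theta$ contains a mixing set of density at least $\theta^4$. In particular, the whole cube is mixing.*

*Proof.* The coordinates where $Y\ne0$ form a uniformly random set $D$ that is independent of $X$. Observing $Y$ is the same as observing $(D,X_D)$.

Among the nonempty subsets of the given set, choose $\Omega$ to maximize
$$\Psi(\Omega)=\tfrac23\log|\Omega|-\mathbb E_D\mathsf H(X_D),\qquad X\text{ uniform on }\Omega .$$
Shearer's inequality gives $\Psi(\Omega)\le\frac16\log|\Omega|$. The given set has $\Psi\ge\frac23(N+\log\theta)-\frac N2$. Hence $\log|\Omega|\ge N+4\log\theta$.

Let $W\subset\Omega$ have relative size $p\in(0,\frac12]$, and let $h_2$ be the binary entropy function. By maximality,
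$$p\Psi(W)+(1-p)\Psi(\Omega\setminus W)\le\Psi(\Omega).$$
This rearranges to the mutual information bound $\mathsf I(1_W(X);Y)\le\frac23h_2(p)$. With $q=\Pr[X\in W\mid Y]$, concavity then gives
$$h_2\big(\mathbb E\min(q,1-q)\big)\ge\mathbb Eh_2(q)\ge\tfrac13h_2(p).$$
On the other hand,
$$h_2(p/30)\le\tfrac p{30}\log\tfrac{30e}p<\tfrac p3\log\tfrac1p\le\tfrac13h_2(p).$$
So $\mathbb E\min(q,1-q)\ge p/30$, and therefore $\mathbb Eq(1-q)\ge p/60$.

Consider the reversible chain that draws $Y$ given $X$ and then resamples $X$ given $Y$. Its flow out of $W$ is $\mathbb Eq(1-q)$. By Cheeger's inequality, its second eigenvalue is at most $1-\lambda$. That eigenvalue is the squared norm of $f(X)\mapsto\mathbb E[f(X)\mid Y]$ on centered functions. The adjoint map has the same norm, which is the mixing property. ∎

**Refining the protocol.** After each round, partition each client's set of still possible inputs by repeatedly removing a subset given by Lemma 5. Each client announces the piece that contains its input. These announcements are used only in the analysis.

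Let $\mathcal F_s$ be the refined transcript after round $s$. Given $\mathcal F_s$, the two inputs are independent and uniform on mixing sets. Given $\mathcal F_{s-1}$, each client's next set depends only on its own input.

Suppose a client's set has density $\theta$ before a round, and fix $\eta>0$. Except with probability $\eta$, its message retains at least a fraction $\eta2^{-c-1}$ of the set. Except with a further probability $\eta$, its piece is removed while at least a fraction $\eta$ of the message class remains. In that case the new density is at least $(\eta^22^{-c-1}\theta)^4$.

Take $\eta=m^{-n-1}/(4R)$ and recall that $c\ge\log m$. For a suitable constant $C_0\ge1$, call a set *dense* if its density is at least $2^{-C_0c}$. Let $\mathcal G_s$ be the event that both sets are dense after round $s$. Then
$$\mathcal G_s\subseteq\mathcal G_{s-1},\qquad\Pr[\mathcal G_R]\ge1-m^{-n-1}.\tag{2}$$

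### B.2 Centered tensors

We call the indices $j\in[n]$ *nodes*. Let $\mathcal V_j$ be the Euclidean space of matrices with the shape of $X_j$. For $J\subseteq[n]$, put $\mathcal V_J=\bigotimes_{j\in J}\mathcal V_j$ and $X_J=\bigotimes_{j\in J}X_j$. Tensor factors are always ordered by node. For $Q\subseteq K$, $w\in\mathcal V_K$ and $a\in\mathcal V_Q$, write $w[a]\in\mathcal V_{K\setminus Q}$ for the contraction of $w$ with $a$.

Families $a=(a_J)_J$ with $a_J\in\mathcal V_J$ form a commutative algebra under
$$(ab)_J=\sum_{Q\subseteq J}a_Q\otimes b_{J\setminus Q}.$$
If $a_\emptyset=1$, then $a$ has the inverse $\sum_{i=0}^n(1-a)^i$. The family $e(x)=(x_J)_J$ satisfies $e(x+z)=e(x)e(z)$.

For the next two lemmas, fix one client and use only its nodes. Let $X$ be uniform on a mixing set $\Omega$, and let the $Z_j$ be fresh uniform sign matrices. Define the moments and the Appell (or Wick) polynomials of $\Omega$ by
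$$\alpha=\mathbb Ee(X),\qquad A(x)=\alpha^{-1}e(x).$$
Then $\mathbb EA(X)=1$ and $A(x+z)=A(x)e(z)$.

**Lemma 6.** *For $Q\subseteq K$ and $w\in\mathcal V_K$, we have $\mathbb E\|w[A_Q(X)]\|^2\le C\|w\|^2$.*

*Proof.* We use induction on $|Q|$. The case $Q=\emptyset$ is trivial. By summing over slices of $w$, we may assume $K=Q$.

Put $f(x)=\langle w,A_Q(x)\rangle$, so that $\mathbb Ef(X)=0$. We have
$$f(X+Z)=\sum_{Q'\subseteq Q}\big\langle w[A_{Q'}(X)],Z_{Q\setminus Q'}\big\rangle .$$
Given $X$, these terms are orthogonal and their sum has mean $f(X)$. The mixing property gives
$$\mathbb Ef(X)^2\le(1-\lambda)\Big(\mathbb Ef(X)^2+\sum_{Q'\subsetneq Q}\mathbb E\|w[A_{Q'}(X)]\|^2\Big).$$
Rearrange and apply the induction hypothesis. ∎

Now suppose that $\Omega$ is also dense, and that it is partitioned into mixing sets. Let $\Omega'$ be the piece containing $X$, with moments $\alpha'$. The new information carried by the piece is
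$$\delta=\alpha^{-1}\alpha'=\mathbb E[A(X)\mid\Omega'].$$
For a set $S$ of nodes, put $\rho(S)=\prod_{j\in S}(c/\dim\mathcal V_j)$. The next lemma replaces $\delta$ by fresh noise and gains a factor for each node that is left uncontracted.

**Lemma 7.** *Let $S\subseteq K$, and let $\Lambda$ be a fixed linear map from $\mathcal V_{K\setminus S}$ to a Euclidean space. Then*
$$\mathbb E\Big[1_{\{\Omega'\text{ dense}\}}\|(\Lambda\otimes I_S)\delta_K\|^2\Big]\le C\rho(S)\,\mathbb E\|(\Lambda\otimes I_S)Z_K\|^2 .$$

*Proof.* The right side equals $Cc^{|S|}\|\Lambda\|_F^2$. By summing over the rows of $\Lambda$, it suffices to show that
$$\mathbb E\big[1_{\{\Omega'\text{ dense}\}}\|\delta_K[w]\|^2\big]\le Cc^{|S|}\|w\|^2\qquad\text{for }w\in\mathcal V_{K\setminus S}.\tag{3}$$

View a component $a_J$ as an operator from $\mathcal V_{J\setminus S}$ to $\mathcal V_{J\cap S}$, and define
$$\|a\|_*=\sum_Jc^{-|J\cap S|/2}\|a_J\|_{\rm op}.$$
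This norm is submultiplicative, because operator norms multiply under tensor products.

Let $a^\circ$ be obtained from $a$ by setting to zero every component that meets $S$. The map $a\mapsto a^\circ$ is an algebra homomorphism. Put $v=\alpha(\alpha^\circ)^{-1}$. For $S'\subseteq S$ and $Q$ disjoint from $S$,
$$v_{S'\cup Q}=\mathbb E[X_{S'}\otimes A_Q(X)].$$
For a unit tensor $b\in\mathcal V_{S'}$ and $q=C_0c$, density and hypercontractivity give
$$\mathbb E\langle b,X_{S'}\rangle^2\le\big(2^q\,\mathbb E|\langle b,Z_{S'}\rangle|^{2q}\big)^{1/q}\le2(2q)^{|S'|}.$$
By Cauchy–Schwarz and Lemma 6, $\|v_{S'\cup Q}\|_{\rm op}\le Cc^{|S'|/2}$. Hence $\|v\|_*\le C$. Since $v_\emptyset=1$, the finite series for the inverse gives $\|v^{-1}\|_*\le C$.

When $\Omega'$ is dense, the same argument applies to $v'=\alpha'(\alpha'^\circ)^{-1}$. So $\delta=\delta^\circ\chi$, where $\chi=v^{-1}v'$ satisfies $\|\chi\|_*\le C$. Consequently,
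$$\|\delta_K[w]\|=\Big\|\sum_{Q\subseteq K\setminus S}\chi_{K\setminus Q}\big[w[\delta_Q]\big]\Big\|\le Cc^{|S|/2}\sum_{Q\subseteq K\setminus S}\|w[\delta_Q]\| .$$
Jensen's inequality and Lemma 6 give $\mathbb E\|w[\delta_Q]\|^2\le\mathbb E\|w[A_Q(X)]\|^2\le C\|w\|^2$. This proves (3). ∎

### B.3 Eliminating one round

Nodes $j$ and $j+1$ are *neighbors*. Let $\pi_J$ be the linear map on $\mathcal V_J$ that contracts the shared matrix index of each pair of neighbors in $J$. Thus $\pi_JX_J$ is the tensor product of the matrix products over the maximal intervals of $J$, and $\pi_{[n]}X_{[n]}=T$. Define the seminorm
$$|a|_J^2=\|\pi_Ja\|^2\big/\mathbb E\|\pi_JZ_J\|^2 .$$
The denominator is the product of the ranges of all matrix indices that occur in $J$, with each shared index counted once.

Fresh nodes can be deleted. For $j\in J$ and fixed $a\in\mathcal V_{J\setminus\{j\}}$,
$$\mathbb E|a\otimes Z_j|_J^2=|a|^2_{J\setminus\{j\}}.\tag{4}$$
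Indeed, the entries of $Z_j$ are orthonormal random variables. An index of $Z_j$ that is shared with a neighbor becomes a free index of $a$. An unshared index multiplies the numerator and the denominator by its range.

Put
$$f_s(J)=\mathbb E\Big[1_{\mathcal G_s}\,\big|\mathbb E[X_J\mid\mathcal F_s]\big|_J^2\Big].$$
Then $f_0(\emptyset)=1$, and $f_0(J)=0$ for $J\ne\emptyset$.

For $J'\subseteq J$, call $S\subseteq J\setminus J'$ *admissible* if both of the following hold:

- No node of $S$ has a neighbor in $J'$.
- The nodes of $S$ that have a neighbor in $J$ all belong to the same client.

**Lemma 8.** *For any choice of admissible sets $S(J,J')$,*
$$f_s(J)\le C\sum_{J'\subseteq J}\rho\big(S(J,J')\big)\,f_{s-1}(J').$$

*Proof.* Condition on a value of $\mathcal F_{s-1}$ for which $\mathcal G_{s-1}$ holds. Let $\alpha$ be the joint moment family, which is the product of the two clients' families. Let $\delta^1,\delta^2$ be their new information in round $s$. Then
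$$\mathbb E[X_J\mid\mathcal F_s]=\sum_{J'\subseteq J}\alpha_{J'}\otimes\delta^1_{K_1}\otimes\delta^2_{K_2},$$
where $K_i$ is client $i$'s part of $J\setminus J'$. The families $\delta^1$ and $\delta^2$ are independent. The indicator $1_{\mathcal G_s}$ is a product of one indicator for each client. There are at most $2^n$ terms, so we may bound each separately.

Fix $J'$, and split $S(J,J')=S_1\cup S_2$ by client. By symmetry, assume that no node of $S_2$ has a neighbor in $J$. Then $\pi_J$ leaves those nodes uncontracted. Condition on client 1's input and apply Lemma 7 to client 2. This replaces $\delta^2_{K_2}$ by $Z_{K_2}$, with a factor $C\rho(S_2)$. Deleting $K_2$ by (4) leaves
$$|\alpha_{J'}\otimes\delta^1_{K_1}|^2_{J'\cup K_1}.$$

The neighbors of a node in $S_1$ belong to client 2 and lie outside $J'$. So that node has no neighbor in $J'\cup K_1$. Apply Lemma 7 to client 1, and then (4). This leaves $|\alpha_{J'}|^2_{J'}$, with a further factor $C\rho(S_1)$. Averaging over $\mathcal F_{s-1}$ completes the proof. ∎

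### B.4 Counting the losses

Apply Lemma 8 $R$ times, starting from $f_R([n])$. The nonzero terms correspond to chains
$$[n]=J_R\supseteq\dots\supseteq J_0=\emptyset .$$
There are $R^n$ such chains. Describe one by the labels $\tau(j)=\min\{s:j\in J_s\}\in[R]$.

Call a node *low* if no neighbor has a smaller label. Call a low node *tied* if some neighbor has the same label. Among the interior nodes $2,\dots,n-1$, let $a$ be the number of untied low nodes and $b$ the number of tied low nodes.

In round $s$, choose $S$ from the interior low nodes with label $s$. Take all the untied ones, together with the tied ones of whichever client has more. This set is admissible for $(J_s,J_{s-1})$. Over all rounds we select at least $a+b/2$ nodes, and each contributes $c/m^2\le1$.

From any node, move to a neighbor with a strictly smaller label for as long as possible. The walk never reverses, takes at most $R-1$ steps, and stops at a low node. An untied interior low node is reached from at most $2R-1$ starting points. An endpoint or a tied low node can be entered from at most one side, so it is reached from at most $R$ starting points. Therefore
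$$n\le2R+(2R-1)a+Rb,\qquad\text{so}\qquad a+\frac b2\ge\frac n{2R}-1 .$$
The number of selected nodes is an integer, so it is at least $\lceil n/(2R)\rceil-1=t$. Hence $f_R([n])\le C(c/m^2)^t$.

Suppose $l=m$ and $R<n$. The walk from node $n$ stops at a low node $j\ge2$, and $\dim\mathcal V_j=m^2$. Selecting only that node gives $f_R([n])\le Cc/m^2$.

Finally, we always have $\|T\|^2\le lm^{2n-2}=m^{n-1}\mathbb E\|T\|^2$. By (2), the complement of $\mathcal G_R$ contributes at most $m^{-2}\mathbb E\|T\|^2$. Since $\mathcal F_R$ refines $\Pi$, Jensen's inequality gives Theorem 2. ∎

## C Proof for the Lower Bound

We prove the lower bounds in Theorem 3. Fix an $R$-round protocol in which the clients send at most $c$ bits. Put
$$n=k+1,\qquad\beta=\epsilon/E_{k-1}<1,\qquad m=\Big\lfloor\frac d{n(n+1)}\Big\rfloor-1,\qquad m'=(n+1)(m+1).$$
Replacing $l$ by $\min(l,m)$ changes it only by a constant factor, so assume $l\le m$.

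**Step 1: a tridiagonal matrix.** This step follows the idea of [14]. By the alternation theorem [1], the error of the best approximation to $1/z$ of degree at most $k-1$ takes the values $\pm E_{k-1}$, with alternating signs, at points $z_0<\dots<z_k$ of $[\mu,L]$.

Give $z_i$ probability $w_i$ proportional to $1/\prod_{j\ne i}|z_i-z_j|$. The function $z_i\mapsto(-1)^i$ has unit norm in $L^2(w)$. It is orthogonal to all polynomials of degree below $k$, because their $k$-th divided differences vanish. Up to sign, it is therefore the orthonormal polynomial of degree $k$.

In the basis of orthonormal polynomials, multiplication by $z$ is a symmetric tridiagonal matrix $\Gamma$ with spectrum in $[\mu,L]$. Subtracting the best approximation from $1/z$ shows that
$$|(\Gamma^{-1})_{k0}|=\Big|\sum_iw_i(-1)^i/z_i\Big|=E_{k-1}.$$
Choose the sign of the last basis vector so that this entry is positive. A bidiagonal Cholesky factorization gives $\Gamma-\mu I=\sum_{j=1}^k\Gamma_j$, where $\Gamma_j\succeq0$ is supported on the indices $\{j-1,j\}$.

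**Step 2: orthogonal products.** Let $U_1,\dots,U_n$ be orthogonal $m'\times m'$ matrices, held alternately by clients 1 and 2. Put
$$Q=\operatorname{diag}(I,\,U_1,\,U_2U_1,\,\dots,\,U_k\cdots U_1),\qquad H=Q(\Gamma\otimes I)Q^T .$$
The matrix $Q(\Gamma_j\otimes I)Q^T$ is positive semidefinite and depends only on $U_j$. Give each of the two clients $\mu I$ plus $M$ times the sum of its own terms. Give every other client $\mu I$. These Hessians average to $H$. Pad them with $\mu I$ to reach dimension $d$.

Let $u$ be the first coordinate vector of block 0. Let $B$ consist of the first $l$ rows of $U_n$ in block $k$, with zeros elsewhere. The owner of $U_n$ holds $MB$, and the other clients hold 0. Assumption 1 is satisfied, and
$$BH^{-1}u=E_{k-1}\,z,\qquad z=\text{the first $l$ coordinates of }U_n\cdots U_1e_1 .$$
The rescaled output $\hat z$ therefore satisfies $\mathbb E\|\hat z-z\|^2\le\beta^2$.

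**Step 3: embedding the sign matrices.** Let the $X_j$ be as in Theorem 2. For an absolute constant $C_1$, a standard net argument gives $\|X_j\|\le C_1\sqrt m$ except with probability $e^{-\Omega(m)}$. Put $W_j=X_j/(C_1\sqrt m)$ when this is a contraction, and $W_j=0$ otherwise. Let $p=W_n\cdots W_1\in\mathbb R^l$.

Set $\gamma=(1-\beta)/2$. Draw a shared vector $\xi$ uniformly from the unit ball of $\mathbb R^l$, and a shared Haar orthogonal $l\times l$ matrix $O$. The matrices
$$W_1'=\begin{pmatrix}\sqrt\gamma\,W_1\\ \sqrt{1-\gamma}\end{pmatrix},\qquad W_j'=W_j\oplus1\quad(1<j<n),\qquad W_n'=\big(\sqrt\gamma\,OW_n,\ \sqrt{1-\gamma}\,\xi\big)$$
are contractions, and their product is
$$z=(1-\gamma)\xi+\gamma Op .$$

Pad each of them with zeros to a square matrix of size $m+1$. A square contraction $W$ has the orthogonal dilation
$$\begin{pmatrix}W&(I-WW^T)^{1/2}\\(I-W^TW)^{1/2}&-W^T\end{pmatrix}.$$
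Split $\mathbb R^{m'}$ into blocks $0,\dots,n$. Let $\hat W_j$ act by the dilation of $W_j'$ on blocks 0 and $j$, and by the identity elsewhere. Each auxiliary block is used only once. So the first $l$ coordinates of $\hat We_1$, where $\hat W=\hat W_n\cdots\hat W_1$, equal $z$.

**Step 4: symmetrization.** The clients run the protocol on $U_j=O_j\hat W_jO_{j-1}^T$, using the following independent shared matrices:

- $O_1,\dots,O_{n-1}$ are Haar orthogonal.
- $O_0$ is Haar among the orthogonal matrices that fix $e_1$.
- $O_n$ is Haar among those that fix each of $e_1,\dots,e_l$.

The correct answer is still $z$. The matrices $U_1,\dots,U_{n-1}$ are independent and Haar. They are also independent of the full product $O_n\hat WO_0^T$.

The law of that product depends only on $z$. To see this, take two orthogonal matrices with the same $z$. A left factor fixing $e_1,\dots,e_l$ matches their first columns, and they then differ by a right factor fixing $e_1$.

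Hence the law of $\hat z$ depends only on $z$. Its mean is $z+b(z)$ for a measurable bias $b$ with $\|b\|\le\beta$. Extend $b$ by zero outside the unit ball.

**Step 5: the output correlates with $p$.** Put $\bar b(q)=\mathbb E_\xi\, b((1-\gamma)\xi+\gamma q)$. First suppose that $b$ is smooth. The divergence theorem on a ball of radius $1-\gamma$ gives
$$|\operatorname{div}\bar b|\le\frac{\gamma l\beta}{1-\gamma}.$$
Fix $p$. Then $Op$ is uniform on the sphere of radius $\|p\|$. By the divergence theorem again, $\mathbb E_O\langle\bar b(Op),Op\rangle$ equals $\|p\|^2/l$ times the average of $\operatorname{div}\bar b$ inside that sphere. Therefore
$$\mathbb E\big[\langle O^T\hat z,p\rangle\mid X\big]\ge\gamma\Big(1-\frac\beta{1-\gamma}\Big)\|p\|^2=\gamma\,\frac{1-\beta}{1+\beta}\,\|p\|^2.\tag{5}$$
For measurable $b$, apply the same estimate to its mollifications. They are bounded by $\beta$ and converge to $b$ almost everywhere. Since $z$ has a density, (5) follows by dominated convergence.

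**Step 6: applying Theorem 2.** Let $\tilde p=T/(C_1\sqrt m)^n$, so that $\mathbb E\|\tilde p\|^2=C_1^{-2n}\,l/m$. The vectors $p$ and $\tilde p$ are polynomially bounded in $m$, and they agree except with probability $e^{-\Omega(m)}$. Also $\mathbb E[\|\hat z\|^2\mid X]\le4$. For large $m$, (5) thus gives
$$\mathbb E\langle O^T\hat z,\tilde p\rangle=\Omega(l/m).$$

Make all random coins public. Only clients 1 and 2 have private inputs. So for fixed coins we have a protocol as in Theorem 2, and $O^T\hat z$ is a function of its transcript.

If $c>m^2$, the claimed bound already holds. Otherwise put $c'=\max(c,\log m)$ and $t=\lfloor k/(2R)\rfloor$. Cauchy–Schwarz and Theorem 2 give
$$\frac{l^2}{m^2}\le C\,\mathbb E\big\|\mathbb E[\tilde p\mid\Pi,\text{coins}]\big\|^2\le C\left[\Big(\frac{c'}{m^2}\Big)^t+\frac1{m^2}\right]\frac lm .\tag{6}$$
For $R\le k/2$ and large $m$, this yields $c'=\Omega(m^2(l/m)^{1/t})$. That quantity is $\Omega(m)$, so $c'=c$. Since $m=\Theta(d)$, we obtain $c=\Omega(d^2(l/d)^{1/t})$, which matches Theorem 1.

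For $R\le k$, repeat the construction with $m=l$. The last clause of Theorem 2 gives (6) with exponent 1. Hence $c=\Omega(l^2)$ once $l$ exceeds a constant. For bounded $l$ it is enough that some bit must be sent. This holds because the answer can be either of $\pm e_1/\mu$, and $\epsilon<1/\mu$. ∎
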